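# LIMIT, DIRECTION AND RATE OF A CONTINUOUS NEWTON-TYPE METHOD BEYOND ANALYTIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Kelley and Liao proved that their continuous Newton-type method converges to a single stationary point when the objective function is real analytic. We keep their standing assumptions and replace analyticity by two conditions at one limit point: a Łojasiewicz gradient inequality with exponent $\theta$, and a Taylor expansion of order greater than $1/(1-\theta)$. A nonconstant trajectory then converges with finite length, has a limiting direction, and has an exact power or exponential rate. No definability is required. The condition on the order is automatic for $\theta<2/3$ and sharp for $\theta\ge 2/3$. For $C^\infty$ functions the inequality may be dropped if the trajectory approaches a point at a power rate along some sequence of times. We also show that a Taylor series at the limit forces every convergent nonconstant trajectory to have a limiting direction if and only if its real formal stationary arcs have finitely many tangent lines.

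**Key words:** *unconstrained optimization, continuous method, global convergence, Łojasiewicz inequality, gradient conjecture*

**Mathematics Subject Classification:** *65K10, 34D05, 14P10, 90C30*

## 1 Introduction

A continuous method for the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f\in C^2(\mathbb R^n), \tag{1.1}$$

follows the solution $x(t)$ of a differential equation whose equilibria are the stationary points of $f$. The two basic right-hand sides are $d_G=-\nabla f$ and $d_N=-(\nabla^2f)^{-1}\nabla f$. Zhang, Kelley and Liao [16] interpolate between them according to the smallest eigenvalue of the Hessian. Their trajectory approaches a connected set of stationary points in general, and a single point if $f$ is real analytic [16, Theorem 3.6]. Analyticity enters through the inequality of Łojasiewicz [11],

$$\|\nabla f(x)\|\ge c\,|f(x)-f(w)|^\theta\quad\text{for } x \text{ near } w,\qquad c>0,\quad \tfrac12\le\theta<1. \tag{1.2}$$

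Some such hypothesis is needed, because gradient trajectories of $C^\infty$ functions can fail to converge [1, 13].

One line of work weakens the hypothesis. Convergence follows from (1.2) and an angle condition [1]. It also holds for gradient flows of functions definable in an o-minimal structure [9], and when the Hessians at the limit points have nullity at most one [7].

A second line strengthens the conclusion. Kurdyka, Mostowski and Parusiński [10] proved Thom's gradient conjecture: if an analytic gradient trajectory tends to $w$, then its secant

$$u(t)=\frac{x(t)-w}{\|x(t)-w\|} \tag{1.3}$$

converges. We call the limit of $u(t)$ the *limiting direction*. Choi and Hung [3] obtained exact rates and treated small perturbations of analytic gradient flows. The recent preprints [5, 17] prove the stronger property of non-oscillation for definable and analytic functions.

These finer results start from an analytic or definable function, and two examples suggest that this is essential. For every finite $k$, Daniilidis, Haddou and Ley [4] constructed a convex $C^k$ function which satisfies (1.2) and has spiralling trajectories. Gruen [6] gave a $C^\infty$ function with a convergent trajectory whose secant does not converge.

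In this paper we show that smoothness and (1.2) together do suffice, and we determine how much smoothness is needed. Under the standing assumptions of [16], we prove the following for nonconstant trajectories.

1. Suppose that, at one limit point, (1.2) holds and $f$ has a Taylor expansion of order $s>1/(1-\theta)$. Then the trajectory converges, both $x(t)$ and $u(t)$ have finite length, and $\|x(t)-w\|$ has an exact rate (Theorem 3.4). For each $\theta\ge2/3$ this fails at $s=1/(1-\theta)$.
2. Without (1.2), the same conclusions hold if $\liminf_{t\to\infty}t^\gamma\|x(t)-w\|<\infty$ for some $\gamma>0$ and $f$ has an expansion of order $s>2+1/\gamma$ at $w$ (Theorem 3.5).
3. For $C^\infty$ functions, the Taylor series at the limit forces a limiting direction for all convergent trajectories exactly when its real formal stationary arcs have finitely many tangent lines (Theorem 4.5).

The first two statements come from one criterion, Theorem 3.3. Its proof uses the characteristic exponents and the control function of [10], and the form of the rate is that of [3]. What we add is the passage to non-analytic functions, a barrier argument giving convergence without (1.2), the sharp thresholds, and the characterization in item 3.

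Section 2 recalls the method, and Section 3 contains the convergence analysis. Section 4 treats $C^\infty$ functions, Section 5 shows that the thresholds are sharp, and Section 6 concludes. Three technical proofs are placed in the Appendix.

## 2 The Continuous Newton-type Method

Let $L_{f(x_0)}$ be the component of $\{x: f(x)\le f(x_0)\}$ containing $x_0$. The following conditions from [16] are in force throughout.

**Assumptions:**

(a) The Hessian $\nabla^2f$ is locally Lipschitz.

(b) $\inf f>-\infty$.

(c) Every set $L_{f(x_0)}$ is bounded.

Fix $0<\delta_1<\delta_2$, and let $\lambda_{\min}(x)$ be the smallest eigenvalue of $\nabla^2f(x)$. The method is

$$\dot x=-M(x)\nabla f(x),\qquad x(0)=x_0, \tag{2.1}$$

where

$$M=\alpha\,(\nabla^2f)^{-1}+(1-\alpha)I,\qquad \alpha=\min\Big\{1,\max\Big\{0,\frac{\lambda_{\min}-\delta_1}{\delta_2-\delta_1}\Big\}\Big\}. \tag{2.2}$$

The first term of $M$ is read as zero when $\alpha=0$. Thus $M$ is symmetric, positive definite and locally Lipschitz. We always assume $\nabla f(x_0)\ne0$, and write $\Omega_{x_0}$ for the set of limit points of $x(t)$ as $t\to\infty$.

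**Theorem 2.1** ([16, Theorems 2.2, 2.3 and 3.4]). *Problem (2.1) has a unique solution on $[0,\infty)$. It stays in $L_{f(x_0)}$ and never meets a stationary point. The values $f(x(t))$ decrease strictly to a limit $\bar f$, and $\Omega_{x_0}$ is a nonempty compact connected set of stationary points at the level $\bar f$.*

Below, $c$ and $C$ are positive constants which may change from line to line, and "late" means sufficiently large. Since $L_{f(x_0)}$ is compact,

$$-\frac{d}{dt}f(x(t))\ge c\,\|\nabla f(x)\|\,\|\dot x\|,\qquad -\frac{d}{dt}f(x(t))\ge c\,\|\dot x\|^2. \tag{2.3}$$

We use the basic facts of semialgebraic geometry, including curve selection and Puiseux expansions [2]. We also need the semialgebraic case of Kurdyka's inequality, which requires no continuity at the boundary.

**Lemma 2.2** ([9, Theorem 1]). *Let $H$ be a semialgebraic $C^1$ function on a bounded open set, and let $a\in\mathbb R$. There are $c,\varepsilon>0$ and $\rho\in(0,1)$ such that $\|\nabla H\|\ge c|H-a|^\rho$ wherever $|H-a|<\varepsilon$.*

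## 3 Convergence Analysis

Fix $w\in\Omega_{x_0}$ and put $r(t)=\|x(t)-w\|$.

**Definition 3.1.** For real $s\ge3$, the function $f$ has an *expansion of order $s$* at $w$ if there is a polynomial $P$ with $P(0)=0$ and

$$\nabla f(w+y)=\nabla P(y)+O(\|y\|^{s-1}). \tag{3.1}$$

The *order of the trajectory* at $w$ is

$$\ell=\inf\{N>0:\ f(x(t))-\bar f\ge r(t)^N\text{ for arbitrarily large }t\},\qquad \inf\emptyset=\infty.$$

Integrating (3.1) gives $f(w+y)-\bar f=P(y)+O(\|y\|^s)$. Assumption (a) provides an expansion of order 3, and a $C^k$ function with $k\ge3$ has one of order $k$.

We always have $\ell\ge2$, because $f-\bar f\le Cr^2$ near $w$. If $f(x(t))-\bar f\ge c\,r(t)^N$ at arbitrarily large times, then $r\to0$ along those times, and so $\ell\le N$.

For $y\ne0$ we write $r=\|y\|$, $u=y/r$, $G=\|\nabla P(y)\|$ and $P_r=u^T\nabla P(y)$. Put

$$W=\{y:\ P(y)>0,\ \ rG\le 4sP(y)\}.$$

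The next lemma is a form of the finiteness of characteristic exponents in [10].

**Lemma 3.2.** *There are a finite set $\Lambda\subset\mathbb Q\cap[1,\infty)$ and constants $A>1$, $\nu>0$ such that every $y\in W$ near $0$ satisfies*

$$A^{-1}<P/r^l<A,\qquad |rP_r/P-l|\le r^{3\nu} \tag{3.2}$$

*for some $l\in\Lambda$. In particular, $rG\ge P/2$ near $0$.*

*Proof.* This is proved in the Appendix. □

**Theorem 3.3.** *Let Assumptions (a)–(c) hold. Suppose that $f$ has an expansion of order $s$ at $w\in\Omega_{x_0}$, and that $\ell<s$. Then:*

(i) *$x(t)\to w$, and $x(t)$ has finite length;*

(ii) *the secant $u(t)$ has finite length, and hence converges;*

(iii) *$\ell$ is rational, and $(f(x(t))-\bar f)/r(t)^\ell$ tends to some $a\in(0,\infty)$;*

(iv) *if $\ell=2$, then $t^{-1}\log r(t)$ has a finite negative limit, and if $\ell>2$, then*

$$r(t)\sim\big(a\ell(\ell-2)t\big)^{-1/(\ell-2)}.$$

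*Proof.* We may take $w=0$, $\bar f=0$ and $M(0)=I$. Indeed, if $M(w)\ne I$, then $\nabla^2f(w)$ is positive definite and $\ell=2$. In that case the hypotheses, and the four conclusions taken together, are unaffected by the substitution $x=w+M(w)^{1/2}y$. Thus

$$\dot x=-(I+O(r))\nabla f(x)\quad\text{near } 0.$$

Choose $N\in(\ell,s)\setminus\Lambda$. Decrease $\nu$ so that it is rational and $3\nu\le\min\{1,s-N\}$. On the region $\mathcal R=\{f\ge r^N\}$ we have $P/f\to1$ as $r\to0$, so Lemma 3.2 gives $G\ge r^{N-1}/4$. Hence, in $\mathcal R$ near $0$,

$$\dot x=-\nabla P+O(r^{3\nu}G),\qquad \dot P=-(1+o(1))G^2,\qquad \dot f=-(1+o(1))G^2. \tag{3.3}$$

In $\mathcal R\setminus W$ near $0$ we also have $sG/r<G^2/(4P)$. Since $|\dot r|\le(1+o(1))G$, it follows that there

$$\frac{d}{dt}\log\frac{P}{r^\mu}\le-\frac{G^2}{2P},\qquad \frac{d}{dt}\log\frac{f}{r^\mu}<0\qquad(0<\mu\le s). \tag{3.4}$$

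*Step 1: convergence.* Consider a late time at which $f=r^N$. Then $r$ is small, because $f(x(t))\to0$. As $N\notin\Lambda$, Lemma 3.2 shows that $x(t)\notin W$. By (3.4), the function $f/r^N$ therefore has negative derivative whenever it equals 1 at a late time. So if it is at most 1 at one late time, it stays below 1 afterwards. This is impossible, because $N>\ell$. Hence $f>r^N$ at all late times, and $r\to0$.

*Step 2: the exponent and the length.* For $l\in\Lambda$ with $l>N$, Step 1 gives $P/r^l\to\infty$. Now let $l\in\Lambda$ with $l<N$. If $P/r^l$ equals $A$ or $A^{-1}$ at a late time, then $x(t)\notin W$ by Lemma 3.2. By (3.4), each of these two values is taken at most once at late times.

Consequently, either $x(t)$ eventually stays outside $W$, or there is one $l\in\Lambda$ with $A^{-1}<P/r^l<A$ at all late times. In the first case $P/r^s$ decreases by (3.4), which contradicts $P\ge r^N/2$ and $r\to0$. So the second case holds, and $l=\ell$ by the definition of $\ell$.

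Put $F=P/r^\ell$. At late times $A^{-1}<F<A$ and $G\ge cr^{\ell-1}$. For every $\beta>0$, (3.3) then gives $-\frac{d}{dt}P^{\beta/\ell}\ge c\,r^{\beta-1}G$. Therefore

$$\int^\infty r^{\beta-1}G\,dt<\infty\qquad(\beta>0). \tag{3.5}$$

Taking $\beta=1$ completes the proof of (i).

*Step 3: the variation of $F$.* Put $p=\|\nabla P-P_ru\|$ and $q=P_r-\ell P/r$, so that

$$r^\ell\nabla F=(\nabla P-P_ru)+qu.$$

At late times with $x(t)\in W$ we have $G\le Cr^{\ell-1}$, and $|q|\le2r^{3\nu}G$ by (3.2). At these times (3.3) yields

$$-r^\ell\dot F=p^2+O(r^{3\nu}G^2),\qquad r\|\dot u\|\le p+Cr^{3\nu}G.$$

Each late time thus falls into one of three cases.

- **Case I:** $x\notin W$. By (3.4), $-\dot F\ge cG/r\ge c\|\dot u\|$.
- **Case II:** $x\in W$ and $p\ge r^\nu G$. Then $-\dot F\ge p^2/(2r^\ell)$ and $\|\dot u\|\le2p/r$, so $-\dot F\ge\frac14r^{1-\ell}p\,\|\dot u\|$.
- **Case III:** $x\in W$ and $p<r^\nu G$. Then $|\dot F|\le Cr^{2\nu-1}G$ and $\|\dot u\|\le Cr^{\nu-1}G$.

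By (3.5), the positive part of $\dot F$ is integrable. Since $F$ is bounded, it has finite total variation and tends to some $a\in[A^{-1},A]$. This proves (iii).

*Step 4: the length of the secant.* Define a semialgebraic $C^1$ function $H$ on the shell $1<\|z\|<2$ by

$$H\big((1+r^\nu)u\big)=F(ru),\qquad 0<r<1,\quad\|u\|=1.$$

The chain rule gives $\|\nabla H\|\le Cr^{1-\ell}(p+r^{-\nu}|q|)$. In Case II this is at most $Cr^{1-\ell}p$.

By Lemma 2.2 and compactness of $[A^{-1},A]$, there are $a_1,\dots,a_m$ and $\rho\in(0,1)$ such that $\|\nabla H\|\ge c\min_j|H-a_j|^\rho$ wherever $A^{-1}\le H\le A$. In Case II we also have $r^{1-\ell}p\ge r^{1-\ell+\nu}G\ge cr^\nu$. Hence

$$r^{1-\ell}p\ge c\Big(\min_j|F-a_j|^\rho+r^\nu\Big)\qquad\text{in Case II}. \tag{3.6}$$

Define

$$\psi(b,r)=\sum_{j=1}^m\big(|b-a_j|+r^{\nu/\rho}\big)^{-\rho},\qquad V(b,r)=\int_0^b\psi(b',r)\,db'.$$

At late times $c\le\psi(F,r)\le mr^{-\nu}$. In Case II, (3.6) gives $\psi(F,r)\,r^{1-\ell}p\ge c$. So there are constants $C_1,C_2>0$ such that, in all three cases,

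$$\|\dot u\|\le-C_1\psi(F,r)\dot F+C_2r^{\nu-1}G. \tag{3.7}$$

The function $V$ is $C^1$ for $r>0$. It is bounded for $0\le b\le A$ because $\rho<1$. Moreover,

$$|\partial_rV|\le Cr^{\nu/\rho-1}\int_{\mathbb R}\big(|b|+r^{\nu/\rho}\big)^{-\rho-1}db\le Cr^{\nu/\rho-\nu-1}.$$

Since $\psi(F,r)\dot F=\frac{d}{dt}V(F,r)-\partial_rV\,\dot r$, inequality (3.7) becomes

$$\|\dot u\|\le-C_1\frac{d}{dt}V(F,r)+C\big(r^{\nu/\rho-\nu-1}+r^{\nu-1}\big)G.$$

As $\nu/\rho-\nu>0$, integration and (3.5) prove (ii).

*Step 5: the rate.* Put $Y=rG/(\ell P)$. By (3.2) and the definition of $W$, we have $\liminf Y\ge1$. Let $Z=P^{2/\ell-1}/(\ell-2)$ if $\ell>2$, and $Z=-\frac12\log P$ if $\ell=2$. Then $Z$ eventually increases to infinity, and

$$\dot Z=-\ell^{-1}P^{2/\ell-2}\dot P=(1+o(1))\,\ell a^{2/\ell}Y^2. \tag{3.8}$$

Thus $\liminf Z/t\ge\ell a^{2/\ell}$.

For the upper bound, fix $\varepsilon>0$ and let $B$ be the set of late times with $Y\ge1+\varepsilon$. Since $\ell G/r=G^2/(PY)$, (3.3) gives $-\dot F/F\ge c_\varepsilon(-\dot P/P)$ on $B$. The finite variation of $F$ then implies $\int_B\dot Z/Z\,dt<\infty$. Because $Z$ increases to infinity, it follows that $\int_{B\cap[0,t]}\dot Z=o(Z(t))$.

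Applying (3.8) outside $B$, we obtain $\limsup Z/t\le(1+\varepsilon)^2\ell a^{2/\ell}$. Hence $Z\sim\ell a^{2/\ell}t$. Together with $P\sim ar^\ell$, this is (iv). □

We can now strengthen [16, Theorem 3.6].

**Theorem 3.4.** *Let Assumptions (a)–(c) hold. Suppose that, at one point $w\in\Omega_{x_0}$, the function $f$ satisfies (1.2) and has an expansion of order $s>1/(1-\theta)$. Then (i)–(iv) hold, with $\ell\le1/(1-\theta)$. The expansion exists automatically if $f$ is $C^\infty$ near $w$, or if $\theta<2/3$.*

*Proof.* We first use the classical argument of Łojasiewicz. In a ball about $w$ where (1.2) holds, (2.3) gives

$$\|\dot x\|\le-C\frac{d}{dt}\big(f(x(t))-\bar f\big)^{1-\theta}.$$

Once the trajectory is in the concentric ball of half the radius at a late time, it therefore cannot leave the larger ball. Its remaining length, and hence $r(t)$, is at most $C(f(x(t))-\bar f)^{1-\theta}$. Thus $\ell\le1/(1-\theta)<s$, and Theorem 3.3 applies. For $\theta<2/3$ one may take $s=3$. □

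The theorem covers every analytic function satisfying (b) and (c). For a class that need not be definable, let $f=h\circ\Phi$, where $\Phi$ is an analytic map with $\Phi(w)=0$, and $h$ is any $C^\infty$ loss with a nondegenerate minimum at $0$. If $Q$ is the quadratic part of $h$, then $\nabla f=\nabla(Q\circ\Phi)+O(\|\Phi\|^2)$. So $f$ inherits (1.2) at $w$ from the analytic function $Q\circ\Phi$.

The next result assumes neither a gradient inequality nor convergence.

**Theorem 3.5.** *Let Assumptions (a)–(c) hold. Suppose that $\liminf_{t\to\infty}t^\gamma\|x(t)-w\|<\infty$ for some point $w$ and some $\gamma>0$. If $f$ has an expansion of order $s>2+1/\gamma$ at $w$, then (i)–(iv) hold.*

*Proof.* Clearly $w\in\Omega_{x_0}$, and it suffices to show $\ell\le2+1/\gamma$. Let $2<N<\ell$, so that $f(x(t))-\bar f<r(t)^N$ for all $t$ beyond some $t_0$. Take $t_j\to\infty$ with $r(t_j)\le Ct_j^{-\gamma}$. For large $j$ there is $t_j'\in(t_0,t_j)$ with $r(t_j')=2r(t_j)$. By the Cauchy–Schwarz inequality and (2.3),

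$$r(t_j)^2\le\|x(t_j)-x(t_j')\|^2\le Ct_j\big(f(x(t_j'))-\bar f\big)\le Ct_j\,r(t_j)^N.$$

Hence $1\le Ct_j^{1-\gamma(N-2)}$, which forces $N\le2+1/\gamma$. □

**Corollary 3.6.** *Let $f\in C^\infty(\mathbb R^n)$ satisfy (b) and (c). For each nonconstant trajectory, either (i)–(iv) hold at some point $w$, or $t^\gamma\|x(t)-w\|\to\infty$ for every $w\in\Omega_{x_0}$ and every $\gamma>0$.*

## 4 Smooth Objective Functions

We now ask what the Taylor series at $w$ determines by itself. Let $\hat f\in\mathbb R[[y_1,\dots,y_n]]$ have no constant or linear term.

**Definition 4.1.** An *arc* is a vector of formal series $\phi\in(\tau\mathbb R[[\tau]])^n$. It is *stationary* if $\nabla\hat f\circ\phi=0$. The *tangent* of a nonzero arc is the line spanned by its first nonzero coefficient. We write $\mathcal T(\hat f)\subset\mathbb P^{n-1}(\mathbb R)$ for the set of tangents of nonzero stationary arcs. A *realization* of $\hat f$ is a $C^\infty$ function satisfying (b) and (c) whose Taylor series at $0$ is $\hat f$.

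We use the real Nullstellensatz for formal series [14, Chapter IV]. It says that if a series $g$ vanishes on every arc annihilating an ideal, then the ideal contains $g^{2k}+\sum_jh_j^2$ for some $k\ge1$ and finitely many series $h_j$.

**Theorem 4.2.** *Let $f\in C^\infty(\mathbb R^n)$ satisfy (b) and (c), let $w\in\Omega_{x_0}$, and let $\hat f$ be the Taylor series of $f(w+y)-\bar f$. Suppose that $t_j\to\infty$, $x(t_j)\to w$ and $u(t_j)\to v$. If the line $\mathbb Rv$ is not in the closure of $\mathcal T(\hat f)$, then (i)–(iv) hold.*

*Proof.* Choose $\kappa\in(0,1)$ so that the cone $K=\{y:(v^Ty)^2\ge\kappa\|y\|^2\}$ contains no line of $\mathcal T(\hat f)$. In $\mathbb R[[y,z]]$, consider the ideal generated by the components of $\nabla\hat f$ and by $(v^Ty)^2-\kappa\|y\|^2-z^2$. Every arc annihilating it has $y=0$, since otherwise its $y$-part would be a stationary arc with tangent in $K$. The ideal therefore contains $\|y\|^{4k}+\sum h_j^2$ for some $k$.

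Write this element in terms of the generators, and truncate all series after degree $4k$. Evaluate at a small $y\in K$ and $z=((v^Ty)^2-\kappa\|y\|^2)^{1/2}$. The result is

$$\|y\|^{4k}\le C\|\nabla f(w+y)\|+O(\|y\|^{4k+1}).$$

Thus $\|\nabla f(w+y)\|\ge c\|y\|^{4k}$ on $K$ near $0$.

For a fixed small $\varepsilon$ and large $j$, the ball with center $x(t_j)$ and radius $\varepsilon r(t_j)$ lies in $w+K$. The trajectory must leave this ball after time $t_j$, because $w\in\Omega_{x_0}$. By (2.3), $f(x(t_j))-\bar f\ge c\,r(t_j)^{4k+1}$. Hence $\ell<\infty$, and Theorem 3.3 applies. □

The converse rests on two lemmas, whose proofs are in the Appendix. A smooth function is *flat* at a point if it vanishes there together with all its derivatives.

**Lemma 4.3.** *If $\mathcal T(\hat f)$ is infinite, there are an open interval $I$, an integer $m\ge1$ and a formal series*

$$\phi(\tau,\xi)=\sum_{i\ge m}\phi_i(\xi)\tau^i,\qquad\phi_i\in C^\infty(I,\mathbb R^n),$$

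*such that $\nabla\hat f\circ\phi=0$, and $\phi_m(\xi),\phi_m'(\xi)$ are linearly independent for each $\xi\in I$.*

**Lemma 4.4.** *Let $f_1\in C^\infty(\mathbb R^n)$ equal $\|x\|^2$ outside a ball. Let $\Gamma:(-2,\infty)\to\mathbb R^n\setminus\{0\}$ be a bounded smooth embedding with $\nabla f_1\circ\Gamma=0$ and $\Gamma(\sigma)\to0$ as $\sigma\to\infty$. Then there is a compactly supported smooth function $h$, flat at $0$, such that $\Gamma|_{[1,\infty)}$ is a reparametrized trajectory of (2.1) for $f=f_1+h$.*

**Theorem 4.5.** *Fix $0<\delta_1<\delta_2$ and a series $\hat f$ without constant or linear term.*

(A) *The set $\mathcal T(\hat f)$ is finite if and only if, for every realization of $\hat f$, every nonconstant trajectory converging to $0$ has a limiting direction.*

(B) *The set $\mathcal T(\hat f)$ is empty if and only if, for every realization of $\hat f$, every nonconstant trajectory with $0\in\Omega_{x_0}$ satisfies (i)–(iv) at $0$.*

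*Proof.* If $\mathcal T(\hat f)$ is empty, Theorem 4.2 applies by compactness of the unit sphere. Suppose that $\mathcal T(\hat f)$ is finite and $x(t)\to0$. By Theorem 4.2, either (ii) holds or the limit set of $u(t)$ is finite. This limit set is connected, so $u(t)$ converges in both cases.

Now let $\mathcal T(\hat f)$ be infinite. By Borel's theorem there is a realization $f_0$ equal to $\|x\|^2$ outside a ball. Fix $\xi_0\in I$. By the same theorem with a parameter, there is a smooth map near $(0,\xi_0)$, again called $\phi$, whose Taylor series in $\tau$ is that of Lemma 4.3.

Choose an $n\times(n-2)$ matrix $E$ such that $(\phi_m(\xi_0),\phi_m'(\xi_0),E)$ is invertible, and put

$$\chi(\tau,\xi,z)=\tau^{-m}\phi(\tau,\xi)+Ez,\qquad z\in\mathbb R^{n-2}.$$

The map

$$(\tau,\xi,z)\mapsto(b,u)=\big(\tau\|\chi\|^{1/m},\ \chi/\|\chi\|\big)\in\mathbb R\times S^{n-1}$$

is a local diffeomorphism at $(0,\xi_0,0)$, and $b^mu=\tau^m\chi$.

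Let $g=f_0(\tau^m\chi)$. The formal identity $\nabla\hat f\circ\phi=0$ also gives $\hat f\circ\phi=0$. Hence the function

$$g(\tau,\xi,0)+\partial_zg(\tau,\xi,0)z$$

is flat along $\tau=0$. Multiply it by a cutoff supported in the chart and equal to 1 near $(0,\xi_0,0)$. The product is a smooth function of $(b,u)$ which is flat along $b=0$. Substituting $b=\|x\|^{1/m}$ and $u=x/\|x\|$ gives a compactly supported smooth function of $x$, flat at $0$.

Subtract this function from $f_0$. We obtain a realization $f_1$ which vanishes, together with its gradient, at $\phi(\tau,\xi)$ for all small $\tau>0$ and all $\xi$ near $\xi_0$. For small $\varepsilon>0$, the curve

$$\Gamma(\sigma)=\phi\big(\varepsilon e^{-\sigma-2},\ \xi_0+\varepsilon\sin\sigma\big)$$

satisfies the hypotheses of Lemma 4.4. It therefore gives a trajectory of the realization $f_1+h$ which converges to $0$. Its secant accumulates at the two distinct directions of $\phi_m(\xi_0)$ and $\phi_m(\xi_0+\varepsilon)$. This proves (A).

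Finally, suppose only that a nonzero stationary arc $\phi(\tau)$ exists. Repeat the construction without the variable $\xi$, taking $E$ of size $n\times(n-1)$. Along the resulting trajectory $f=h$, which is flat at $0$. Thus $\ell=\infty$ and (iii) fails. This proves (B). □

**Remark 4.6.** The lowest homogeneous part of a nonzero $\hat f$ vanishes on every line of $\mathcal T(\hat f)$. For $n=2$, the set $\mathcal T(\hat f)$ is therefore finite exactly when $\hat f\ne0$. So a convergent trajectory of a smooth function in the plane can lack a limiting direction only if $f-\bar f$ is flat at its limit. The criterion also allows surfaces of stationary points: for $\hat f=(y_1^2+y_2^2-y_3^4)^2$ in $\mathbb R^3$, the set $\mathcal T(\hat f)$ consists of one line.

## 5 Examples

The following examples show that the strict inequalities in Theorems 3.3–3.5 are needed. The first exhibits the phenomenon of [4] at the exact threshold. The second is a finitely smooth variant of the examples in [1, 13]. Fix a real $s\ge3$, and use polar coordinates $(\varrho,\vartheta)$ in the plane.

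**Example 5.1.** Let

$$f=\varrho^s e^{\sin\zeta},\qquad\zeta=\vartheta-s^{-1}\log\varrho,\qquad f(0)=0.$$

The derivatives of order $j$ are $O(\varrho^{s-j})$, and $f$ is coercive. So (a)–(c) hold, and $f$ has an expansion of order $s$ at $0$ with $P=0$. Since

$$\varrho\,\partial_\varrho f=(s-s^{-1}\cos\zeta)f,\qquad\partial_\vartheta f=f\cos\zeta,$$

inequality (1.2) holds with $\theta=1-1/s$.

The Hessian vanishes at $0$, so (2.1) is the gradient flow nearby, and

$$\dot\zeta=-\varrho^{-2}f\,\big((1+s^{-2})\cos\zeta-1\big).$$

Start near $0$ at a point with $\cos\zeta=(1+s^{-2})^{-1}$. Then $\zeta$ is constant, $\varrho$ is comparable to $t^{-1/(s-2)}$ for large $t$, and $\vartheta\to-\infty$. There is no limiting direction. Thus Theorem 3.4 fails at $s=1/(1-\theta)$ for every $\theta\in[2/3,1)$, and Theorem 3.5 fails at $s=2+1/\gamma$ for every $\gamma\in(0,1]$.

**Example 5.2.** Put $z=\varrho-1$. Let $f=0$ for $z\le0$, and

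$$f=z^s\Big(1-\frac{s\varrho^2}{\varrho^2+z^2}\sin(\vartheta+\log z)\Big)\qquad\text{for }0<z\le1.$$

Extend $f$ smoothly to $z>1$ so that it equals $\varrho^2$ far away. Then (a)–(c) hold. At each point of the unit circle, $f$ has zero Hessian and an expansion of order $s$ with $P=0$.

On the spiral $\vartheta=-\log z$ with $z$ small, (2.1) reads

$$\dot z=-\frac{sz^{s+1}}{\varrho^2+z^2},\qquad\dot\vartheta=-\frac{\dot z}{z}.$$

The spiral is therefore a trajectory, and its limit set is the whole circle. For $w$ on the circle, $f(x(t))=z^s\le\|x(t)-w\|^s$, with equality once in each turn. So $\ell=s$, and at this value even the convergence in Theorem 3.3 can fail.

## 6 Concluding Remarks

For the method (2.1), a Łojasiewicz inequality at one limit point and an expansion of order above $1/(1-\theta)$ give the limit, the limiting direction and the exact rate. For $C^\infty$ functions, Theorem 4.5 identifies all Taylor series that force a limiting direction.

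Part (A) of that theorem concerns trajectories already known to converge. Also, our results concern the secant. We do not prove that the normalized velocity converges, and for definable functions the non-oscillation theorem of [5] gives more than (ii). Convergence of the normalized velocity for $C^\infty$ functions satisfying (1.2) is a natural next question.

## Appendix

**Proof of Lemma 3.2.** Take a semialgebraic curve in $W$ tending to $0$, and parametrize it as $r\,u(r)$ with $\|u(r)\|=1$. Puiseux expansion gives $ru'(r)\to0$ and $P\sim br^l$, where $b>0$ and $l\ge1$ is rational. It also gives $r\frac{d}{dr}\log P\to l$. On the other hand,

$$r\frac{d}{dr}\log P=\frac{rP_r}{P}+\frac rP\nabla P^T\big(ru'(r)\big),$$

and the last term is at most $4s\|ru'(r)\|$ in absolute value. Hence $rP_r/P\to l$ along the curve.

Let $\Lambda$ be the set of limit values of the bounded function $rP_r/P$ as $y\to0$ in $W$. This set is semialgebraic. By curve selection it lies in $\mathbb Q\cap[1,\infty)$, so it is finite. If it is empty, $W$ misses a neighborhood of $0$.

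Otherwise, let $W_l$ be the part of $W$ where $l$ is an element of $\Lambda$ nearest to $rP_r/P$. The supremum of $|rP_r/P-l|$ over $W_l\cap\{\|y\|\le\varepsilon\}$ is semialgebraic in $\varepsilon$ and tends to zero. It is therefore bounded by a positive power of $\varepsilon$ for small $\varepsilon$.

Along every semialgebraic curve in $W_l$ tending to $0$, the ratio $P/r^l$ has a finite positive limit. By curve selection, this ratio and its reciprocal are bounded on $W_l$ near $0$. This proves (3.2).

The inequality $rG\ge P/2$ follows from (3.2) on $W$, and from the definition of $W$ elsewhere. □

**Proof of Lemma 4.3.** Let $R=\mathbb R[[y]]$. Consider the ideals which contain the components of $\nabla\hat f$ and whose nonzero annihilating arcs have infinitely many tangents. Choose a maximal one, $\mathfrak p$. It is prime, because an arc that annihilates a product annihilates one of the factors.

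Blow up the closed point of $\operatorname{Spec}(R/\mathfrak p)$. Every integral Noetherian excellent scheme over $\mathbb Q$ admits a proper birational morphism from a regular integral scheme [8, 15]. We thus obtain a proper birational morphism

$$\pi:X\to\operatorname{Spec}(R/\mathfrak p),$$

where $X$ is regular and integral, and $y_1,\dots,y_n$ generate an invertible ideal on $X$. Locally $y_i=hv_i$, where the $v_i$ generate the unit ideal. This defines a morphism $[v]:X\to\mathbb P^{n-1}_{\mathbb R}$. The fiber $X_0$ over the closed point is of finite type over $\mathbb R$.

For some $g\notin\mathfrak p$, the map $\pi$ is an isomorphism over $\{g\ne0\}$. By maximality, the arcs annihilating $\mathfrak p+(g)$ have only finitely many tangents. Every other nonzero arc annihilating $\mathfrak p$ lifts to $X$ by properness, and its tangent is the value of $[v]$ at a real point of $X_0$. So $[v](X_0(\mathbb R))$ is infinite.

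By semialgebraic choice in an affine chart, some one-dimensional semialgebraic subset of $X_0(\mathbb R)$ has infinite image. A component of its Zariski closure is an integral curve $D\subset X_0$ with $[v](D(\mathbb R))$ infinite.

Choose an affine neighborhood $\operatorname{Spec}\mathcal A$ of the generic point of $D$, so small that:

- $y_i=hv_i$ holds in $\mathcal A$;
- the ideal of $D$ is generated by a regular sequence $z_1,\dots,z_k$;
- $\mathcal B=\mathcal A/(z)$ is smooth over $\mathbb R$.

Only finitely many points of $D$ are lost in this way.

Let $\hat{\mathcal A}$ be the $(z)$-adic completion. Smoothness of $\mathcal B$ gives an $\mathbb R$-algebra section of $\hat{\mathcal A}\to\mathcal B$. The associated graded ring is $\mathcal B[z_1,\dots,z_k]$ by [12, Theorem 16.2], so $\hat{\mathcal A}\cong\mathcal B[[z_1,\dots,z_k]]$.

In this ring $h\ne0$, by Krull's intersection theorem. Its constant term vanishes because $D\subset X_0$. Substitute $z=\tau e$, where $e\in\mathbb R^k$ does not annihilate the lowest homogeneous part of $h$. This gives an $\mathbb R$-algebra homomorphism $R/\mathfrak p\to\mathcal B[[\tau]]$ which sends $y$ to

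$$\phi=\tau^m b\,v|_D+O(\tau^{m+1}),\qquad m\ge1,\quad0\ne b\in\mathcal B.$$

The homomorphism maps $(y)^j$ into $(\tau^j)$ for every $j$, so it is substitution of $\phi$. Hence $\nabla\hat f\circ\phi=0$.

Finally, restrict the coefficients of $\phi$ to an interval of real points of $\operatorname{Spec}\mathcal B$ on which $b\ne0$ and $[v]$ is an immersion. On this interval $\phi_m$ and $\phi_m'$ are independent. □

**Proof of Lemma 4.4.** Take a bounded tubular neighborhood $U$ of the image of $\Gamma$ with $0\notin U$. Let $\pi:U\to(-2,\infty)$ give the parameter of the normal projection. Along the curve, $\nabla\pi=\Gamma'/\|\Gamma'\|^2$.

Choose a smooth function $\kappa$ supported in $[-1/2,3/2]$ with $\kappa'<0$ on $(0,3/2)$. For each $j\ge0$, let $\zeta_j\in C_c^\infty(U)$ equal 1 near $\Gamma([j-1,j+2])$. Put

$$h_j=\zeta_j\,\kappa(\pi-j),\qquad h=\sum_{j\ge0}\varepsilon_jh_j,$$

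where $\varepsilon_j>0$. If the $\varepsilon_j$ are small enough and decrease fast enough, the series converges in $C^\infty$ and $\|\nabla^2h\|<\delta_1$. The sum is flat at $0$, since each term vanishes near $0$. Along the curve,

$$\nabla(f_1+h)(\Gamma(\sigma))=\Big(\sum_j\varepsilon_j\kappa'(\sigma-j)\Big)\frac{\Gamma'(\sigma)}{\|\Gamma'(\sigma)\|^2}.$$

Let $\sigma\in(j,j+1]$. The term with index $j$ is negative, and only the term with index $j+1$ can be positive. That term vanishes unless $\sigma\ge j+1/2$, and there $\kappa'(\sigma-j)\le-c$. So the sum is negative for all $\sigma>0$ once the ratios $\varepsilon_{j+1}/\varepsilon_j$ are small enough.

Differentiating $\nabla f_1\circ\Gamma=0$ gives $\nabla^2f_1(\Gamma)\Gamma'=0$. Hence the Hessian of $f_1+h$ has $\lambda_{\min}<\delta_1$ along $\Gamma$, and $M=I$ there. The right-hand side of (2.1) is thus a positive multiple of $\Gamma'(\sigma)$ for $\sigma>0$. By uniqueness, the trajectory from $\Gamma(1)$ traverses $\Gamma([1,\infty))$. It takes infinite time to do so, because by Theorem 2.1 it never reaches the stationary point $0$. □
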